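# On the Necessity of Linearity in Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) learning works on every Markov chain when the approximator is linear, and works approximately when the approximator is a wide, nearly linear network. We ask which other approximators work on every chain. Among analytic models with at least four independent parameters, there is exactly one more family: logarithms of affine functions. For this family, mean-path TD converges globally on every realizable problem, and projected TD satisfies a finite-time bound with no linearization error. For every other model and almost every initialization, there is a problem with an exact solution arbitrarily close by on which TD removes an arbitrarily small fraction of its initial error.

## 1 Introduction

TD learning (Sutton, 1988) estimates the value of a policy by moving each prediction toward the reward plus the next discounted prediction. Tsitsiklis and Van Roy (1997) proved that on-policy TD converges for linear approximators, and they gave a nonlinear approximator for which it diverges.

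Later work has found sufficient conditions for nonlinear TD to succeed. Ollivier (2018) assumes a reversible chain. Brandfonbrener and Bruna (2020) use homogeneity, or trade the conditioning of the model against the irreversibility of the chain. Settai et al. (2026) add regularization in a mean-field limit. D'Orazio et al. (2025) and van der Laan and Kallus (2026) treat regression-based variants over convex classes. The finite-time analyses of neural TD rely on a wide network being almost linear in its parameters (Cai et al., 2019; Cayci et al., 2023; Ke et al., 2024).

In particular, Tian, Paschalidis and Olshevsky (2023) show that TD with a network of width $m$ competes with the best network in a ball, up to $\tilde O(1/\sqrt m)$, with no regularity assumption on the policy. Their proof treats the update as a gradient splitting (Liu and Olshevsky, 2021) plus an error caused by nonlinearity.

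In this paper, we ask whether nonlinearity must cause such an error. *Which approximators are free of spurious TD fixed points on every realizable problem?* Under a mild condition on the dimension, the answer among analytic models is
$$V(s,\theta)=\frac1\beta\log\big(1+\beta W(s,\theta)\big),\qquad W\text{ affine in }\theta, \tag{1}$$
up to reparametrization. The linear case is $\beta=0$. For every $\beta$, the model (1) satisfies an exact nonlinear form of gradient splitting.

To our knowledge, both the classification and the convergence of ordinary TD for (1) are new. The closest characterization we know is that of Hutter et al. (2019), which concerns the choice of features within the linear class. Exponentiated value functions are familiar from linearly solvable MDPs (Todorov, 2009). There the Bellman equation is exponentiated too, whereas we keep the usual Bellman equation and the usual update.

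## 2 Preliminaries

### 2.1 Markov Decision Processes

Let $X\subset\mathbb R^d$ be a connected open set of possible states. With the policy fixed, a *problem* consists of a finite set $S\subset X$, an irreducible aperiodic transition matrix $P$ on $S$, a reward $r:S\to\mathbb R$ and a discount $\gamma\in(0,1)$. Its value function is $V^*=(I-\gamma P)^{-1}r$. We write $\mu$ for the stationary distribution and $\tau_{\rm mix}(\cdot)$ for the total variation mixing time.

### 2.2 $D$-norm and Dirichlet Norm

Let $\langle f,f'\rangle_D=\sum_s\mu(s)f(s)f'(s)$. As in Ollivier (2018) and Tian et al. (2023), errors are measured by
$$\mathcal N(f)=(1-\gamma)\|f\|_D^2+\frac\gamma2\sum_{s,s'}\mu(s)P(s'|s)\big(f(s)-f(s')\big)^2=\langle f,(I-\gamma P)f\rangle_D .$$

### 2.3 Analytic Function Approximation

A *model* is a real analytic function $V:X\times\Theta\to\mathbb R$, where $\Theta\subset\mathbb R^N$ is open and connected. Write $V(\theta)=V(\cdot,\theta)$. A problem is *realizable by* $\theta_*$ if $V(\theta_*)=V^*$ on $S$.

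The tangent space of the model is $T_\theta=\{v^T\nabla_\theta V(\cdot,\theta):v\in\mathbb R^N\}$, a space of functions on $X$. Set
$$p=\max_\theta\dim T_\theta,\qquad q=\max_\theta\dim(T_\theta+\mathbb R1)-1 .$$
Thus $p$ counts independent parameters, and $q\in\{p-1,p\}$ counts them modulo an output bias. A point $\theta$ is *regular* if it attains both maxima. Regular points form an open set. Its complement is null, since it lies in the zero set of a nonzero analytic function, a product of two minors.

Let $E_\beta(x)=(e^{\beta x}-1)/\beta$ and $E_0(x)=x$. The model is *log-affine* if, for some $\beta\in\mathbb R$, all the functions $E_\beta(V(\theta))$ lie in one affine space of dimension $p$. Near a regular point, such a model fills an open piece of a family (1).

### 2.4 TD Learning

Given a transition $(s_t,s_t')$, TD performs
$$\theta_{t+1}=\theta_t+\alpha_tg_t(\theta_t),\qquad g_t(\theta)=\big(r(s_t)+\gamma V(s_t',\theta)-V(s_t,\theta)\big)\nabla_\theta V(s_t,\theta).$$
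Projected TD then projects onto the ball $B(\theta_0,\omega)$. Under i.i.d. sampling the transitions are independent, with $s_t\sim\mu$. Under Markov sampling they form one stationary trajectory. The mean-path direction $\bar g(\theta)=\mathbb E[g_t(\theta)]$ satisfies
$$v^T\bar g(\theta)=-\big\langle v^T\nabla_\theta V(\cdot,\theta),\,(I-\gamma P)(V(\theta)-V^*)\big\rangle_D . \tag{2}$$

**Definition 2.1.** TD *stalls* at $\theta_0$ if the following holds for all $\omega>0$ and $\delta\in(0,1)$. There is a reversible problem with at most $2p+1$ states, realizable by some $\theta_*\in B(\theta_0,\omega)$, such that for every $\alpha>0$ and all large $t_0$, TD from $\theta_0$ with i.i.d. sampling and $\alpha_t=\alpha/(t+t_0)$ behaves as follows. With probability at least $1-\delta$, it stays in $B(\theta_0,\omega)$, converges to a zero of $\bar g$, and satisfies
$$\mathcal N(V(\theta_t)-V^*)\ge(1-\delta)\,\mathcal N(V(\theta_0)-V^*)>0\qquad\text{for all }t .$$

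On this event, projected and unprojected TD coincide.

## 3 Our Main Result

**Theorem 3.1.** *Let $V$ be a model with $q\ge3$, which holds whenever $p\ge4$.*

*(a) If $V$ is log-affine, then in every realizable problem, every regular $\theta$ with $\bar g(\theta)=0$ satisfies $V(\theta)=V^*$ on $S$.*

*(b) If $V$ is not log-affine, then TD stalls at almost every $\theta_0\in\Theta$.*

Part (a) concerns fixed points and holds in any parametrization. In the parametrization (1) we also obtain convergence. The next theorem needs neither analyticity nor a condition on $q$.

**Theorem 3.2.** *Fix a problem and let $V=\beta^{-1}\log(1+\beta W)$ with $\beta\ne0$.*

*(a) Suppose $W$ is affine in $\theta$, and the problem is realizable by a point of $\Omega=\{\theta:1+\beta W>0\text{ on }S\}$. From every point of $\Omega$, the unprojected flow $\dot\theta=\bar g(\theta)$ exists for all time and converges to an exact solution.*

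*(b) Suppose $W$ is twice continuously differentiable in $\theta$ and, on $S\times B(\theta_0,\omega)$,*
$$\kappa^{-1}\le1+\beta W\le\kappa,\qquad\|\nabla_\theta W\|\le G,\qquad\|\nabla^2_\theta W\|\le\chi,\qquad|V|,|r|\le M .$$
*Let $\hat\theta_*\in B(\theta_0,\omega)$ satisfy $\max_S|V(\hat\theta_*)-V^*|\le\epsilon$. Under i.i.d. sampling, projected TD with constant step-size $\alpha$ satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\mathcal N(V(\theta_t)-V(\hat\theta_*))\big]\le\kappa^2\Big(\frac{\omega^2}{2\alpha T}+4\kappa G\omega\,\epsilon+8\kappa^2G\omega^3\chi+5\kappa^2G^2M^2\alpha\Big).$$
*Markov sampling adds $C\alpha(1+\tau_{\rm mix}(\alpha))$, where $C$ depends only on $\beta,\kappa,G,\chi,M,\omega$.*

For affine $W$ we have $\chi=0$, so the guarantee of Tian et al. holds with no width term. If $W$ is one of their networks, then $\chi=\tilde O(1/\sqrt m)$ under their assumptions, and their guarantee survives a logarithmic output. The Hessian of $V$ then contains the term $-\beta\nabla V\nabla V^T$, which need not be small. This term contributes nothing to the limiting error.

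## 4 Distinguishing Feature of Our Analysis

Let $e=V(\theta)-V(\theta_*)$. For a linear model, $(\theta-\theta_*)^T\nabla V=e$, and (2) gives the gradient splitting identity $(\theta-\theta_*)^T\bar g=-\mathcal N(e)$. For the model (1),
$$(\theta-\theta_*)^T\nabla_\theta V(s,\theta)=\frac{W(s,\theta)-W(s,\theta_*)}{1+\beta W(s,\theta)}=E_{-\beta}(e(s)). \tag{3}$$
This can be far from $e(s)$, but it is *the same increasing function of the error at every state*. Stationarity then gives (2) the correct sign on every chain.

In regression ($\gamma=0$), it suffices for the two quantities to have the same sign, and every increasing output function achieves this. Bootstrapping compares errors at different states, which is why so few models survive.

For the converse, we choose a chain for which $\mathcal N$ essentially sees only $p$ differences $V(x_i,\theta)-V(y_i,\theta)$. If a nearby parameter reproduces these differences but gives a different function, TD stalls. Ruling this out for all choices of pairs forces
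$$\partial_v^2V-c\,(\partial_vV)^2\in T_\theta\quad\text{for all }v,\text{ for some }c=c(\theta). \tag{4}$$
The difficulty is that the pairs form a family of dimension $2d$, which may be far smaller than $p$. We overcome it by using many self-intersections of planar projections of the tangent features at once. Finally, we show that $c$ is constant and integrate (4).

## 5 Examples

In the following corollary, $X$ is the open unit ball.

**Corollary 5.1.** *TD stalls at almost every initialization of each of these models.*

*(a) A fully connected network of any depth and any width $m\ge3$, with fixed nonzero output weights, whose activation is analytic, nonconstant and bounded on $(-\infty,0]$. This includes tanh, sigmoid, arctan, softplus and GELU.*

*(b) The model $\sigma(\theta^Ts)$ with $d\ge3$, $\Theta$ a ball about $0$, and $\sigma$ analytic with $\sigma'(0)\ne0$, unless $E_\beta\circ\sigma$ is affine for some $\beta$.*

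Tian et al. conjecture that unprojected TD converges when started within $O(\sqrt m)$ of an exact solution. By (a), no positive radius works uniformly over problems. This is consistent with their one-layer theorem, whose radius depends on the problem.

A natural log-affine model is the soft maximum $\beta^{-1}\log\sum_i\theta_ie^{\beta Q_i(s)}$ of fixed functions $Q_i$. Another is the scalar-input network $V=m^{-1/2}\sum_j\log(1+\theta_j^2s^2)$, because $e^{\sqrt mV}\in1+{\rm span}(s^2,\dots,s^{2m})$. So the boundedness condition in (a) cannot simply be dropped.

Two further examples explain the hypotheses of Theorem 3.1.

*Some condition on $q$ is needed.* Take $V=e^{\theta s}$ with $s,\theta>0$, so $q=1$. This model violates (4), which log-affine models satisfy at regular points. However, $V(\theta)-V(\theta_*)$ and $(\theta-\theta_*)\partial_\theta V$ vanish at $s=0$ and are strictly monotone in $s$ in the same direction. By Lemma A.1, mean-path TD always moves toward $\theta_*$.

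*The discount must be allowed to approach one.* For $\sigma(\theta^Ts)$ with $\sigma'>0$, we have $(\theta-\theta_*)^T\nabla V=(1+O(\omega))e$ pointwise in a ball of radius $\omega$. Hence $(\theta-\theta_*)^T\bar g\le-(1-\gamma-O(\omega))\|e\|_D^2$. For a fixed $\gamma$, small balls therefore contain no spurious fixed point.

## 6 Conclusions

We have classified the analytic models with $q\ge3$ on which TD has no spurious regular fixed points in any realizable problem. They are the affine models and their logarithms. The logarithmic family satisfies an exact analogue of gradient splitting, and every other model can be made to stall almost anywhere. The classification does not cover $q\le2$, non-analytic models such as ReLU networks, or a discount fixed in advance.

## A Proof for the Main Result

### A.1 Useful Lemmas

The first lemma is a standard convexity inequality from the study of entropy decay in Markov chains (cf. Bobkov and Tetali, 2006).

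**Lemma A.1.** *Let $h$ be continuous with $h(0)=0$. Suppose that $h(x)-cx$ is nondecreasing, for some $c\ge0$, on an interval containing $0$ and the values of $f$. Then*
$$\langle h(f),(I-\gamma P)f\rangle_D\ge\max\big\{c\,\mathcal N(f),\ (1-\gamma)\langle h(f),f\rangle_D\big\}.$$

*Proof.* If $\Psi'=h$, then $h(x)(x-y)\ge\Psi(x)-\Psi(y)+\frac c2(x-y)^2$. Put $x=f(s)$ and $y=f(s')$ for a stationary transition, so that the $\Psi$ terms cancel in expectation. Now use $h(x)(x-\gamma y)=(1-\gamma)xh(x)+\gamma h(x)(x-y)$ and $xh(x)\ge cx^2$. ∎

Adjoin to $X$ a symbol $\dagger$ with $V(\dagger,\cdot)=0$. A *pair* is an element of $X\times(X\cup\{\dagger\})$. A list of $p$ pairs defines a map
$$F(\theta)=\big(V(x_i,\theta)-V(y_i,\theta)\big)_{i\le p}.$$

**Lemma A.2.** *If $DF(\theta_0)$ has rank $p$, then $V(s,\theta)=\tilde V(s,F(\theta)-F(\theta_0))$ for all $s\in X$ and all $\theta$ near $\theta_0$, with $\tilde V$ analytic. Such a list exists at every regular point.*

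*Proof.* Complete $F$ to analytic coordinates on a box around $\theta_0$. The gradients $\nabla_\theta V(s,\theta)$, $s\in X$, span a space of dimension at most $p$. This space contains the $p$ independent gradients of $F$, so it equals their span. Hence $V$ does not depend on the remaining coordinates. At a regular point, choose $p$ states with independent gradients and pair each with $\dagger$. ∎

Call $\theta_*$ a *twin* of $\theta_0$ if $V(\theta_*)\ne V(\theta_0)$ and, for some list of $p$ pairs, $F(\theta_*)=F(\theta_0)$ and $DF(\theta_0)$ has rank $p$.

**Lemma A.3.** *If $\theta_0$ has twins arbitrarily close to it, then TD stalls at $\theta_0$.*

*Proof.* Fix $\omega$, $\delta$ and a twin $\theta_*\in B(\theta_0,\omega)$.

*The problem.* Let $S$ consist of the states in the pairs, together with one state where $V(\theta_*)$ and $V(\theta_0)$ differ. For $\eta>0$ and $f:S\to\mathbb R$, with $f(\dagger)=0$, define
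$$\mathcal E(f)=\sum_i\big(f(x_i)-f(y_i)\big)^2+\eta\mathcal R(f),\qquad\mathcal R(f)=\sum_sf(s)^2+\frac12\sum_{s,s'}\big(f(s)-f(s')\big)^2 .$$
Collecting terms gives $\mathcal E(f)=\sum_sk_sf(s)^2+\frac12\sum_{s\ne s'}c_{ss'}(f(s)-f(s'))^2$, with $k_s>0$ and $c_{ss'}=c_{s's}>0$. Set
$$P(s'|s)=\frac{(1-\gamma)c_{ss'}}{\gamma k_s}\quad(s'\ne s),$$
and put the remaining mass on the diagonal. For $\gamma$ close to $1$, all entries are positive. The chain is reversible with $\mu(s)=k_s/\sum k$, and $\mathcal N=2\nu\mathcal E$ with $\nu=(1-\gamma)/(2\sum k)$. Take $r=(I-\gamma P)V(\theta_*)$.

Write $z=F(\theta)-F(\theta_0)$. By Lemma A.2, near $\theta_0$,
$$\mathcal E(V(\theta)-V^*)=\ell(z):=\|z\|^2+\eta R(z),$$
where $R\ge0$ is analytic and independent of $\eta$, and $R(0)>0$. By reversibility and (2), $\bar g=-\nu\nabla_\theta\ell$.

*The local landscape.* Fix a closed ball about $z=0$ on which $R\ge(1-\delta)R(0)$. On it, $\ell\ge(1-\delta)\ell(0)$. Choose $\rho<\omega/2$ so that, on $B(\theta_0,2\rho)$, the factorization holds, $z$ lies in this ball, and $DF$ has rank $p$.

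For small $\eta$, we have $I\preceq\nabla_z^2\ell\preceq3I$ on the $z$-ball, and the minimizer of $\ell$ is interior. So $L(\theta)=\ell(z)-\min\ell$ satisfies
$$0\le\lambda L\le\|\nabla L\|^2\le\Lambda L\ \text{ on }B(\theta_0,2\rho),\qquad L(\theta_0)\le\eta R(0),$$
with $\lambda,\Lambda>0$ independent of $\eta$. Fix $\eta$ so small that $2\sqrt{\Lambda L(\theta_0)}/\lambda<\delta\rho$, and then fix $\gamma$.

*The iterates.* Let $\tau$ be the first time outside $B(\theta_0,\rho)$, and let $u_t=\mathbb E[L(\theta_t)1_{t<\tau}]$. Before $\tau$ the $g_t$ are bounded, so for large $t_0$ every step is shorter than $\rho$. Taylor's theorem gives
$$u_{t+1}\le(1-\nu\lambda\alpha_t)u_t+C\alpha_t^2 .$$
Put $b=\nu\lambda\alpha$ and $b'=\min(b,1/2)$. Unrolling the recursion,
$$u_t\le u_0\Big(\frac{t_0}{t+t_0}\Big)^b+\frac{C'}{t_0}\Big(\frac{t_0}{t+t_0}\Big)^{b'},$$
with $C'$ independent of $t$ and $t_0$. Therefore
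$$\mathbb E\sum_{t<\tau}\alpha_t\|\bar g(\theta_t)\|\le\nu\sum_t\alpha_t\sqrt{\Lambda u_t}\le\frac{2\sqrt{\Lambda u_0}}\lambda+O(t_0^{-1/2}).$$
The martingale $\sum_t1_{t<\tau}\alpha_t(g_t-\bar g)(\theta_t)$ has total variance $O(1/t_0)$. Doob's and Markov's inequalities now give $\Pr(\tau<\infty)\le\delta$ for large $t_0$.

Both series converge almost surely, so $\theta_t$ converges on $\{\tau=\infty\}$. Since $u_t\to0$, Fatou's lemma shows that the limit has $L=0$, and hence $\bar g=0$. The bound $\ell\ge(1-\delta)\ell(0)$ holds at every iterate. ∎

The next lemma is the core of the classification.

**Lemma A.4.** *Let $q\ge3$. If a regular point $\theta_0$ has a neighborhood containing no twin of it, then (4) holds at $\theta_0$.*

*Proof.* **Step 0: reductions.** Reparametrizing changes second derivatives only by elements of $T_\theta$. Nearby twins for the model $\tilde V$ of Lemma A.2 lift to nearby twins for $V$. We may therefore assume $N=p$.

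Suppose $q=p-1$. Then $1\in T_\theta$ for all $\theta$ near $\theta_0$, so there is an analytic vector field whose flow adds constants to $V$. Fix $s_0\in X$ and flow from the hypersurface $V(s_0,\theta)=V(s_0,\theta_0)$. This gives coordinates $(\vartheta,t)$ in which $V=V'(s,\vartheta)+t$ and $V'(s_0,\cdot)$ is constant.

The model $V'$ has $q$ independent parameters, and its tangent space does not contain $1$. A twin for $V'$ becomes a twin for $V$ when we append the pair $(s_0,\dagger)$. Moreover, (4) for $V'$ implies (4) for $V$, because $(u+t)^2-u^2\in T_{\theta_0}$ for $u\in T_{\theta_0}$ and $t\in\mathbb R$.

So in all cases we may assume that $N=p\ge3$, and that $1$ and the components of $\phi=\nabla_\theta V(\cdot,\theta_0)$ are linearly independent. For a pair, define its *chord* and the corresponding quadratic form by
$$\xi(x,y)=\phi(x)-\phi(y),\qquad H(x,y)[v]=\partial_v^2V(x,\theta_0)-\partial_v^2V(y,\theta_0).$$
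The chords with $x,y\in X$ span $\mathbb R^p$. Call a pair a *tie for $v$* if $\xi(x,y)^Tv=0$ and $D\phi(x)^Tv\ne0$.

**Step 1: ties constrain the Hessian.** Suppose $p$ ties for $v$ have chords spanning $v^\perp$. We claim that some $w$ satisfies $H(x_i,y_i)[v]=\xi(x_i,y_i)^Tw$ for all $i$.

The function
$$e_t=\frac{V(\theta_0+tv)-V(\theta_0)}t=\phi^Tv+\frac t2\partial_v^2V+O(t^2)$$
extends analytically to $t=0$. The implicit function theorem gives curves $x_i(t)$ with $x_i(0)=x_i$ and $e_t(x_i(t))=e_t(y_i)$. Let $\Xi(t)$ be the matrix with rows $\xi(x_i(t),y_i)^T$, and let $h_i=H(x_i,y_i)[v]$. Then $\Xi(t)v/t\to-h/2$, while $\Xi(0)$ is injective on $v^\perp$.

If $h$ were outside the range of $\Xi(0)$, then $\Xi(t)$ would be invertible for all small $t\neq0$. The pairs $(x_i(t),y_i)$ would make $\theta_0+tv$ a twin, contrary to the hypothesis. This proves the claim.

**Step 2: pairs in general position.** We choose pairs $(x_i,y_i)\in X^2$ for $i\le p-2$, a pair $(x_{p-1},\dagger)$, and directions $\dot x_i,\dot y_i\in\mathbb R^d$. Writing $\xi_i$ for the chords, we require
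$$\det\big(\xi_1,\dots,\xi_{p-1},D\phi(x_i)\dot x_i\big)\ne0\qquad(i\le p-1), \tag{5}$$
$$\det\big(\xi_1,\dots,\xi_{p-2},D\phi(x_i)\dot x_i,D\phi(y_i)\dot y_i\big)\ne0\qquad(i\le p-2). \tag{6}$$
These determinants are analytic on a connected domain, so it suffices that none vanishes identically. The chords $\xi_j$ with $j\ne i$ range independently over spanning sets. It therefore suffices to make the two or three columns involving pair $i$ independent.

If an analytic map $\psi$ on $X$ does not take values in a line through $0$, then $\psi(x)$ and $D\psi(x)\dot x$ are independent for some $x,\dot x$. Otherwise $\psi/\|\psi\|$ would be constant on an open set, and analytic continuation would confine $\psi$ to a line.

For $i=p-1$, apply this fact to $\psi=\phi$. For $i\le p-2$, choose $y,\dot y$ with $D\phi(y)\dot y\ne0$, and apply it to $\phi-\phi(y)$ modulo this vector. The values of that map span a space of dimension $p-1\ge2$. So the required choice exists.

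Let $v_0$ span the common kernel of $\xi_1,\dots,\xi_{p-1}$. After a linear change of parameters, $v_0=(0,\dots,0,1)$. By (5), all our pairs are ties for $v_0$. For $v$ in a small ball $U$ about $v_0$, move the $x_i$ analytically so that the pairs remain ties. Their chords remain independent.

Let $w(v)$ be the unique solution of the $p-1$ equations $H(x_i,y_i)[v]=\xi_i^Tw$ whose last coordinate is zero. It is analytic on $U$. Applying Step 1 to these pairs and any one further tie gives
$$H(x,y)[v]=\xi(x,y)^Tw(v)\qquad\text{for every }v\in U\text{ and every tie }(x,y)\text{ for }v. \tag{7}$$

**Step 3: $w$ is quadratic modulo $v$.** Let $v_0,a_0$ span the common kernel of $\xi_1,\dots,\xi_{p-2}$. By (6), the map $(x,y)\mapsto(\xi^Tv_0,\xi^Ta_0)$ is a submersion at each of the first $p-2$ pairs. Hence, for every $(v,a)$ near $(v_0,a_0)$, there are $p-2$ nearby pairs whose chords are independent and orthogonal to both $v$ and $a$.

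These pairs are ties for $v+ta$ when $t$ is small. By (7), $\xi^Tw(v+ta)$ is quadratic in $t$ for each of their chords. Thus $\partial_a^3w(v)\in{\rm span}(v,a)$. By analyticity,
$$v\wedge a\wedge\partial_a^3w(v)=0\qquad\text{on }U\times\mathbb R^p .$$
This is a form of Douglas's (1928) criterion for a system of paths to come from an affine connection. We prove the consequence we need directly.

Write $w(\zeta,1)=(\Phi(\zeta),0)$ for $\zeta$ near $0$ in $\mathbb R^{p-1}$. Taking $a=(b,0)$ gives $\partial_b^3\Phi(\zeta)\in\mathbb Rb$. Differentiating in $\zeta$ gives $\partial_{b'}\partial_b^3\Phi(\zeta)\in\mathbb Rb$ for every $b'$.

Fix $\zeta$ and write $\partial_b^4\Phi(\zeta)=C(b)b$ for $b\ne0$. Differentiating with respect to $b$ in the direction $b'$ shows that $C(b)b'\in\mathbb Rb$. Since $p-1\ge2$, this forces $C=0$.

So $\Phi$ is a polynomial of degree at most three, and its cubic part $\Phi_3(\zeta)$ is parallel to $\zeta$. The identities $\zeta_j\Phi_{3,1}=\zeta_1\Phi_{3,j}$ give $\Phi_3=Q(\zeta)\zeta$ for a quadratic polynomial $Q$. Therefore $w(\zeta,1)-Q(\zeta)(\zeta,1)$ has degree at most two. It equals $\Gamma(\zeta,1)$ for a homogeneous quadratic map $\Gamma:\mathbb R^p\to\mathbb R^p$.

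Define the quadratic forms
$$K(x)[v]=\partial_v^2V(x,\theta_0)-\phi(x)^T\Gamma(v),\qquad K(\dagger)=0 .$$
By (7) and homogeneity, $K(x)[v]=K(y)[v]$ whenever $v$ is near $v_0$ and $(x,y)$ is a tie for $v$.

**Step 4: identifying $K$.** Let $(x,y)$ be near $(x_1,y_1)$, with chord $\xi$. It is a tie for a nonempty relatively open set of $v\in\xi^\perp$ near $v_0$. So $K(x)-K(y)$ vanishes on all of $\xi^\perp$. Equivalently,
$$\big(K(x)-K(y)\big)\big[(\xi^Ta)b-(\xi^Tb)a\big]=0\qquad\text{for all }a,b\in\mathbb R^p .$$
This identity is analytic in $(x,y)$, so it holds on $X^2$. The same argument at $(x_{p-1},\dagger)$ gives it for all pairs $(x,\dagger)$.

Regard $\phi(x)$ as a linear form. Where it is nonzero, $K(x)$ vanishes on its kernel, so $K(x)=\phi(x)\,l(x)$ for a linear form $l(x)$. If $\phi(x)$ and $\phi(y)$ are independent, they restrict to the same nonzero form on $\xi(x,y)^\perp$. Hence $l(x)-l(y)$ vanishes there, that is,
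$$l(x)-l(y)=c_{xy}\big(\phi(x)-\phi(y)\big).$$
If $\phi(x),\phi(y),\phi(z)$ are independent, summing around the triangle gives $c_{xy}=c_{yz}=c_{zx}$.

Fix $y,z$ with independent features. Since $p\ge3$, the triple is independent for a dense set of $x$. On this set $l(x)=c\,\phi(x)+l_0$, with $c$ and $l_0$ fixed. By continuity,
$$\partial_v^2V(x,\theta_0)=c\,(\phi(x)^Tv)^2+\phi(x)^T\big(\Gamma(v)+l_0(v)v\big)\qquad\text{for all }x\in X,$$
which is (4). ∎

**Lemma A.5.** *Let $q\ge3$. If (4) holds on a non-null set of regular points, then $V$ is log-affine.*

*Proof.* Countably many neighborhoods from Lemma A.2 cover the regular set. We may thus work on a ball $O\subset\mathbb R^p$ of regular points, with (4) valid on a non-null subset. Subscripts on $V$, $W$ and $c$ denote parameter derivatives.

We use one observation twice: if $u\in T_\theta$ and $uT_\theta\subset T_\theta$, then $u$ is constant. Indeed, all powers of $u$ lie in $T_\theta$, whereas the powers of a nonconstant continuous function on $X$ are linearly independent.

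Polarizing (4) gives a linear system for $c$ and the $\Gamma_{ij}^k$:
$$V_{ij}=cV_iV_j+\sum_k\Gamma_{ij}^kV_k\qquad\text{on }X. \tag{8}$$
Its homogeneous version has only the zero solution, since $c\ne0$ would make $T_\theta$ closed under products. Solvability is therefore the vanishing of minors of the augmented matrix. These are analytic in $\theta$ and vanish on a non-null set. So (8) is solvable throughout $O$, and its solution is analytic by Cramer's rule.

Put $\Gamma_{ij}=\sum_k\Gamma^k_{ij}V_k$. Differentiate (8) and substitute (8) into the result. Modulo $T_\theta$,
$$V_{ijl}\equiv c_lV_iV_j+2c^2V_iV_jV_l+c\,(\Gamma_{il}V_j+\Gamma_{jl}V_i+\Gamma_{ij}V_l).$$
Every term except $c_lV_iV_j$ is symmetric in the three indices. Hence $(c_lV_i-c_iV_l)V_j\in T_\theta$ for all $j$, and $c_lV_i-c_iV_l$ is constant on $X$. If some $c_l\ne0$, then $T_\theta\subset{\rm span}(1,V_l)$, contradicting $q\ge3$. So $c$ is constant on $O$.

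Let $\beta=-c$ and $W=E_\beta(V)$. Then (8) becomes $W_{ij}=\sum_k\Gamma^k_{ij}W_k$. Along a segment from the center $\theta_1$ of $O$, the vector $(W_k(s,\cdot))_k$ solves a linear differential equation whose coefficients do not depend on $s$. Consequently each $W_k(\theta)$, and then $W(\theta)-W(\theta_1)$, lies in the $p$-dimensional space $\mathcal L={\rm span}_kW_k(\theta_1)$.

In the original parameters, this holds on an open subset of $\Theta$. Membership in $\mathcal L$ is the vanishing of determinants that are analytic in $\theta$, so it holds on all of $\Theta$. ∎

### A.2 Proof of Theorem 3.1

(a) Let $W=E_\beta(V)$ range in a translate of the $p$-dimensional space $\mathcal L$. At a regular point, comparing dimensions gives $T_\theta=\exp(-\beta V(\theta))\mathcal L$. With $e=V(\theta)-V(\theta_*)$,
$$E_{-\beta}(e)=\exp(-\beta V(\theta))\big(W(\theta)-W(\theta_*)\big)\in T_\theta .$$
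If $\bar g(\theta)=0$, then (2) gives $\langle E_{-\beta}(e),(I-\gamma P)e\rangle_D=0$. The derivative of $E_{-\beta}$ is positive and $S$ is finite, so Lemma A.1 applies with some $c>0$. Hence $e=0$ on $S$.

(b) Suppose the points at which TD does not stall form a non-null set. By Lemmas A.3 and A.4, its regular points satisfy (4). By Lemma A.5, $V$ is log-affine. ∎

### A.3 Proof of Corollary 5.1

(a) Take identity matrices in the hidden layers after the first, and rows $a_je_1^T$ in the first. Along $s=te_1$ the network equals $\sum_jb_j\varsigma(a_jt)$, where the $b_j$ are the output weights. Here $\varsigma$ is a composition of rescaled activations. It is analytic, nonconstant and bounded on $(-\infty,0]$, so it is not a polynomial.

The derivatives with respect to the $a_j$ are $b_jt\varsigma'(a_jt)$, and they vanish at $t=0$. For distinct positive $a_1,a_2,a_3$, the first three are independent: three nonzero Taylor coefficients of $\varsigma'$ give a nonsingular generalized Vandermonde matrix. Thus $q\ge3$.

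Choose positive $a_j$ for which the network is nonconstant in $t$. Suppose the model were log-affine, and let $J(t)=E_\beta(\sum_jb_j\varsigma(a_jt))$. Scaling the first layer shows that all the functions $J(\lambda t)$ lie in one finite-dimensional space. So do their $\lambda$-derivatives at $0$, which are $J^{(k)}(0)t^k$. Hence $J$ is a polynomial. This is impossible, as $J$ is nonconstant and bounded on $(-\infty,0]$.

(b) Evaluating at $\theta=0$ gives $p=q=d$. Suppose the model is log-affine and let $J=E_\beta\circ\sigma$. Differentiating at $\theta=0$ puts all the functions $J^{(k)}(0)(v^Ts)^k$, $k\ge1$, in a space of dimension $d$. Those with $k=1$ already fill it, so $J$ is affine.

In both cases the conclusion follows from Theorem 3.1(b). ∎

## B Analysis of TD Learning with a Logarithmic Output

### B.1 Proof of Theorem 3.2(a)

Multiplying values and rewards by $\beta$ multiplies $\bar g$ by $\beta^2$. We may therefore assume $V=\log Y$ with $Y$ affine in $\theta$. Let $e=V(\theta)-V^*$ and $A=\langle E_{-1}(e),(I-\gamma P)e\rangle_D$. By (2), (3) and Lemma A.1, every exact solution $\theta_*$ satisfies
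$$\frac d{dt}\frac12\|\theta-\theta_*\|^2=-A,\qquad A\ge(1-\gamma)\langle E_{-1}(e),e\rangle_D\ge0 . \tag{9}$$
So $\theta$ is bounded, $e$ is bounded above, and $\int A\,dt<\infty$.

We first show that the flow cannot leave $\Omega$. Let $x=\max(0,-\min_se(s))$. Then $\|\bar g\|\le C(1+x)\exp(x)$ and $A\ge c\,x(\exp(x)-1)$, for constants $c,C>0$. Hence $\|\bar g\|\le C'(1+A)$.

If the maximal existence time were finite, the path would have finite length and would converge to some $\bar\theta\in\partial\Omega$. The set $Z=\{s\in S:Y(s,\bar\theta)=0\}$ would be nonempty. Along the path, $e\to-\infty$ on $Z$, $e$ stays bounded off $Z$, and
$$(\theta-\bar\theta)^T\nabla_\theta V(s,\theta)=1-\frac{Y(s,\bar\theta)}{Y(s,\theta)}\longrightarrow1_Z(s).$$
Let $M_Z=\sum_{s\in Z}\mu(s)|e(s)|$, which tends to infinity. Stationarity gives $\langle1_Z,Pe\rangle_D\ge-M_Z-O(1)$. By (2),
$$(\theta-\bar\theta)^T\bar g\ge(1-\gamma-o(1))M_Z-O(1),$$
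which is eventually positive. The distance to $\bar\theta$ is then eventually increasing, contradicting $\theta\to\bar\theta$.

So the flow exists for all time. By (9), $e\to0$ along some sequence of times. Along a subsequence, $\theta$ converges to an exact solution in $\Omega$. Applying (9) to this solution shows that the whole path converges to it. ∎

### B.2 Proof of Theorem 3.2(b)

For $\theta$ in the ball, let $e=V(\theta)-V(\hat\theta_*)$ and $u=(\theta-\hat\theta_*)^T\nabla_\theta V(\cdot,\theta)$. Since $\|\nabla V\|\le\kappa G$, both are bounded by $2\kappa G\omega$. Taylor's theorem for $W$, combined with the second equality in (3), gives
$$u=E_{-\beta}(e)+R,\qquad|R|\le2\kappa\chi\omega^2 .$$
At each state,
$$E_{-\beta}'(e)=\frac{1+\beta W(\hat\theta_*)}{1+\beta W(\theta)}\ge\kappa^{-2}.$$
As $E_{-\beta}'$ is monotone and equals $1$ at $0$, Lemma A.1 applies with $c=\kappa^{-2}$. Also $I-\gamma P$ has norm at most $2$ in the maximum norm. By (2),
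$$\begin{aligned}(\theta-\hat\theta_*)^T\bar g(\theta)&=-\langle E_{-\beta}(e)+R,(I-\gamma P)e\rangle_D-\langle u,(I-\gamma P)(V(\hat\theta_*)-V^*)\rangle_D\\&\le-\kappa^{-2}\mathcal N(e)+8\kappa^2G\omega^3\chi+4\kappa G\omega\epsilon .\end{aligned}$$

The rest follows the standard argument of Bhandari et al. (2018). Let $\zeta_t(\theta)=(\theta-\hat\theta_*)^T(g_t(\theta)-\bar g(\theta))$. Projection is nonexpansive and $\|g_t\|\le3\kappa GM$, so
$$\|\theta_{t+1}-\hat\theta_*\|^2\le\|\theta_t-\hat\theta_*\|^2+2\alpha(\theta_t-\hat\theta_*)^T\bar g(\theta_t)+2\alpha\zeta_t(\theta_t)+9\alpha^2\kappa^2G^2M^2 .$$
Under i.i.d. sampling, $\mathbb E\zeta_t(\theta_t)=0$. Summing over $t$ gives the stated bound.

Under Markov sampling, note that $\|\nabla^2V\|\le\kappa\chi+|\beta|\kappa^2G^2$. So $\zeta_t$ is bounded and Lipschitz on the ball, with constants depending only on the listed quantities. Let $\tau=\tau_{\rm mix}(\alpha)$ and $t'=\max(t-\tau,0)$. Replacing $\theta_t$ by $\theta_{t'}$ changes $\zeta_t$ by $O(\alpha\tau)$.

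If $t'=0$, then $\mathbb E\zeta_t(\theta_{t'})=0$ by stationarity. Otherwise $\theta_{t'}$ is determined by $s_0,\dots,s_{t'}$, and the conditional law of $s_t$ is within $\alpha$ of $\mu$, so $\mathbb E\zeta_t(\theta_{t'})=O(\alpha)$. In both cases $\mathbb E\zeta_t(\theta_t)=O(\alpha(1+\tau))$, and summing over $t$ completes the proof. ∎
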